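# Constant Matrix Gains Cannot Significantly Accelerate Value Iteration on All Large MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

PID Value Iteration passes the Bellman residual through a controller whose gains may be arbitrary matrices. Farahmand and Ghavamzadeh [2021] found gains that shorten the effective horizon from $H=1/(1-\gamma)$ to $O(\sqrt H)$ on reversible Markov chains. They conjectured that no single controller gives significant acceleration, or even any acceleration, on all MDPs. We consider all linear time-invariant controllers, with unrestricted matrix gains and unlimited memory. We prove that their worst-case asymptotic speed-up over $d$-state policy evaluation problems is at most $(eH)^{C\log^4 d/d}$, where $C$ is an absolute constant. This is $1+o(1)$ whenever $\log(eH)=o(d/\log^4 d)$, which proves the first form of the conjecture in that regime. For this class of controllers, the exponent is optimal up to a factor $O(\log^4 d)$. The second form is false: if $\gamma>\cos(2\pi/d)$, one PI controller has a rate below $\gamma$ on all $d$-state chains. The lower bound rests on a new inequality for the phase of a determinant.

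## 1 Introduction

Value Iteration (VI) converges at rate $\gamma$, so its cost grows linearly with the effective horizon $H=1/(1-\gamma)$. Farahmand and Ghavamzadeh [2021] treat VI as a feedback loop and place a PID controller in it, with matrix gains $K_p,K_I,K_d$. One of their approaches to choosing the gains is to minimize the worst convergence rate over a set of MDPs. For reversible chains, this gives a horizon of order $\sqrt H$. In their Appendix D, they conjecture that the approach cannot succeed over all MDPs. This paper determines how much it can achieve.

With scalar gains, the question is a classical one. The error dynamics split along the eigenvalues of the transition matrix, and the eigenvalues of stochastic matrices fill the unit disc as the number of states grows. With matrix gains, there is no such splitting. The gains need not commute with the transition matrix or with one another. They may give each state its own filter, or contain large low-rank corrections of the kind used by Bertsekas [1995]. *Can this freedom replace the reversibility assumption?*

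We show that it cannot on large state spaces, provided that the gains are constant in time. Section 2 defines a class of controllers that contains PID VI and allows unlimited memory. Section 3 states that on $d$ states, the worst-case speed-up of any such controller is at most $(eH)^{C\log^4d/d}$. It also gives two examples showing that the bound has little room for improvement. Section 4 presents the determinant inequality behind the result. We compare with earlier work in Section 5 and give the proofs in the appendices.

## 2 Value Iteration with a Time-Invariant Controller

We study policy evaluation on $d\ge2$ states with discount factor $\gamma\in(0,1)$. A problem consists of a stochastic matrix $P$ and a reward vector $r$. Its value function is $V^\pi=(I-\gamma P)^{-1}r$, and its Bellman residual is $\mathrm{BR}(V)=r+\gamma PV-V$.

A *linear time-invariant (LTI) controller* is any sequence $K=(K_0,K_1,\dots)$ of real $d\times d$ matrices. It generates

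$$V_0=0,\qquad V_{k+1}=V_k+\sum_{j=0}^{k}K_j\,\mathrm{BR}(V_{k-j}).\tag{1}$$

The gains may depend on $d$ and $\gamma$, but the same controller is used for every $(P,r)$. We write $K(y)=\sum_jK_jy^j$, a formal power series. Conventional VI has $K(y)=I$. PID VI is the iteration

$$z_{k+1}=\beta z_k+\alpha\,\mathrm{BR}(V_k),\qquad V_{k+1}=V_k+K_p\mathrm{BR}(V_k)+K_Iz_{k+1}+K_d(V_k-V_{k-1}).$$

When started from zero, it is (1) with

$$K(y)=(I-yK_d)^{-1}\Big(K_p+\frac{\alpha}{1-\beta y}K_I\Big).$$

The error $e_k=V_k-V^\pi$ satisfies $\mathrm{BR}(V_k)=-(I-\gamma P)e_k$. Hence (1) gives

$$\sum_{k\ge0}e_ky^k=-N_P(y)^{-1}V^\pi,\qquad N_P(y)=(1-y)I+yK(y)(I-\gamma P).\tag{2}$$

We define the worst-case rate and the worst-case effective horizon by

$$\rho(K)=\sup_{P,r}\ \limsup_{k\to\infty}\|e_k\|^{1/k},\qquad H_K=\frac1{1-\rho(K)},$$

with $H_K=\infty$ if $\rho(K)\ge1$. Conventional VI has $H_K=H$. We call $H/H_K$ the *speed-up*.

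Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

## 3 The Limit of Acceleration

**Theorem 1 (No significant uniform acceleration).** *There is an absolute constant $C$ such that, for every $d\ge2$, every $\gamma\in(0,1)$ and every LTI controller $K$,*

$$\frac{H}{H_K}\le(eH)^{\eta_d},\qquad \eta_d=\frac{C\log^4d}{d}.$$

For example, if $H$ is at most polynomial in $d$, the speed-up is at most $1+O(\log^5d/d)$. If $d$ is large and fixed while $H\to\infty$, then $H_K=\Omega(H^{1-\eta_d})$. This is far from the $\sqrt H$ available on reversible chains.

Farahmand and Ghavamzadeh [2021] measure performance by the spectral radius of the error dynamics matrix $A_{\rm PID}$. This radius bounds the asymptotic rate from above and is continuous in $P$. We therefore obtain the following.

**Corollary 2.** *For any matrices $K_p,K_I,K_d$ and scalars $\alpha,\beta$,*

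$$\sup_P\rho(A_{\rm PID})\ge1-(1-\gamma)(eH)^{\eta_d},$$

*even if the supremum is restricted to $d\times d$ stochastic matrices with positive entries. For fixed $\gamma$, the right-hand side tends to $\gamma$ as $d\to\infty$.*

Two scalar controllers limit how far Theorem 1 can be strengthened.

**Proposition 3.** *Let $d\ge2$.*

*(a) For every $\gamma$, some LTI controller with infinite memory has speed-up at least $H^{1/(d+1)}/(3d)$.*

*(b) If $\gamma>\cos(2\pi/d)$, some PI controller with scalar gains has $\rho(K)<\gamma$.*

By (a), the exponent $\eta_d$ cannot be replaced by anything below $1/(d+1)$. By (b), the strong form of the conjecture, which excludes any acceleration, fails for every fixed $d$.

*Remark 1.* Theorem 1 also applies to the control problem when (1) is run on state values with the residual $T^*V-V$. The reason is that an MDP whose actions are all identical is a policy evaluation problem.

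*Remark 2.* We have not optimized $C$, and the bound is informative only for large $d$. It does not cover gains that vary with time or are tuned to a particular $P$.

## 4 From Convergence Rates to the Phase of a Determinant

Let $\mathcal S_n$ be the set of $n\times n$ substochastic matrices. We call $M\in\mathbb C^{n\times n}$ *safe* if

$$\det(I-PM)\ne0\quad\text{for all }P\in\mathcal S_n.$$

A controller with rate $\rho$ gives a holomorphic family of safe matrices on the unit disc, which equals $0$ at the origin and $\gamma I$ at the point $\rho$ (Appendix A). We must show that such a family cannot change too quickly. A direct norm bound is unavailable. For instance, $-t\mathbf 1\mathbf 1^\top$ is safe for every $t>0$.

We use the determinant instead. Since $\mathcal S_n$ is convex, $\det(I-PM)$ has a unique continuous logarithm $\ell_M(P)$ with $\ell_M(0)=0$. Write $\ell(M)=\ell_M(I)$. The determinant is affine in each row of $P$, and a segment that avoids the origin subtends an angle below $\pi$. Therefore

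$$|\operatorname{Im}(\ell_M(P)-\ell_M(P'))|<\pi\quad\text{if $P$ and $P'$ differ in one row.}\tag{3}$$

We call $M$ *$\Lambda$-safe* if, in addition, the real parts of these differences are at most $\Lambda$ in absolute value.

Inequality (3) gives $|\operatorname{Im}\ell(M)|<\pi n$, which leads only to $H_K=\Omega(\sqrt H)$. To obtain a nearly linear bound, we need to replace $\pi$ by $\pi/2$. To obtain the leading constant $1$, we also need to control the real part. Define

$$\mathcal D=\{z:\ |\operatorname{Im}z|<\pi/2,\ \operatorname{Re}z\le\log(2\cos\operatorname{Im}z)\},\qquad\mathcal D(a,b)=a\mathcal D+b,$$

for $a>0$ and $b\in\mathbb R$. The set $\mathcal D$ consists of the numbers $\operatorname{Log}(1-\lambda)$ with $|\lambda|\le1$ and $\lambda\ne1$.

**Theorem 4 (Phase bound).** *If $n\ge2$ and $M\in\mathbb C^{n\times n}$ is $\Lambda$-safe, then*

$$\ell(M)\in\mathcal D\big(n+C\log^4n,\ \ C\log^4n+C\Lambda\log n\big).$$

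*In particular, every safe matrix satisfies $|\operatorname{Im}\ell(M)|\le\frac\pi2(n+C\log^4n)$.*

The last assertion follows because, by compactness, every safe matrix is $\Lambda$-safe for some $\Lambda$.

The proof, in Appendix B, is a Gaussian elimination on $I-M$. After at most four special eliminations, a constant fraction of the indices forms a nearly diagonal block, up to a term of rank two. If every available pivot in this block were bad, we could construct a vector $x\ne0$ whose coordinates lie in the convex hull of those of $Mx$. This would contradict safety. We can therefore eliminate many indices with good pivots and repeat.

## 5 Related Work

Goyal and Grand-Clément [2023] and Lee and Ryu [2023] prove lower bounds for accelerated VI using instances with more states than iterations. Such bounds do not constrain the asymptotic rate on a fixed state space, which is the quantity in the conjecture. Akian et al. [2022] characterize the spectra on which certain scalar multi-step methods accelerate. Lee [2026] studies scalar heavy-ball iteration for control. Lerman and Zhang [2026] analyze Anderson acceleration, whose coefficients depend on the iterates and which therefore lies outside (1). We know of no earlier lower bound of nearly linear order in $H$ on the asymptotic horizon of general matrix-gain controllers.

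For scalar coefficients, the link between convergence rates and conformal maps is classical [Eiermann et al., 1985]. Proposition 3(a) is a routine application of it to the eigenvalue sector of Dmitriev and Dynkin [1946], and we include it only to calibrate Theorem 1. Ugrinovskii et al. [2023] and Wu et al. [2024] derive the optimality of the heavy-ball method from a scalar gain-margin problem. Appendix A follows their approach of turning a rate into an analytic interpolation constraint. The new step is Theorem 4, which handles matrix-valued controllers against real, nonnegative uncertainty. The matrix phase theory of Wang et al. [2020] concerns a different uncertainty set, the complex sectorial matrices.

Several tools are borrowed. The convex hull test is the polygon argument of Dmitriev and Dynkin [1946], with a matrix in place of a scalar. Lemma 5 is a standard sampling argument in the style of Bourgain and Tzafriri [1987]. The first step of Lemma 6 resembles the correlation reduction of Barak et al. [2011]. Bounding an argument through Jensen's formula goes back to Backlund [1918].

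## 6 Conclusion

When $d/\log^4d$ is much larger than $\log(eH)$, conventional VI has the best worst-case effective horizon among LTI controllers, up to a factor $1+o(1)$. Neither matrix gains nor additional memory changes this. Substantial acceleration in this regime requires knowledge of the MDP, time-varying gains, or nonlinear feedback such as gain adaptation. Two questions remain open: whether the logarithms in $\eta_d$ can be removed, and whether matrix-gain PID has a speed-up bounded independently of $H$ for each large $d$.

## A Proof of Theorem 1

We assume Theorem 4. Since $H_K\ge1$, the case $d=2$ follows by enlarging $C$. Let $n=d-1\ge2$. We may also assume that $H_K<H$. Fix $\rho\in(\rho(K),\gamma)$ and put $h=1/(1-\rho)<H$.

**Transfer functions.** By (2), the matrix series $\Phi_P(y)=N_P(y)^{-1}yK(y)$ satisfies

$$\Phi_P(y)r=\sum_{k\ge0}(V_{k+1}-V_k)y^{k+1}\quad\text{for every }r.$$

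Thus $\Phi_P$ is holomorphic on $|y|<1/\rho$, with $\Phi_P(0)=0$ and $\Phi_P(1)=(I-\gamma P)^{-1}$.

For stochastic $P$ and $P'$, we have $N_{P'}-N_P=\gamma yK(P-P')$, and hence $\Phi_P-\Phi_{P'}=\gamma\Phi_P(P-P')\Phi_{P'}$. It follows that

$$\big(I+\gamma\Phi_P(P-P')\big)\big(I-\gamma\Phi_{P'}(P-P')\big)=I.\tag{4}$$

This identity of power series holds throughout $|y|<1/\rho$.

**A family of safe matrices.** Label the states $0,\dots,n$. For $P\in\mathcal S_n$, let $\bar P$ be the chain that follows $P$ on $\{1,\dots,n\}$ and sends the remaining probability to the absorbing state $0$. Let $P_*$ be the chain obtained from $P=0$. Let $\iota:\mathbb C^n\to\mathbb C^d$ insert a zero in coordinate $0$, and let $(\Delta V)_i=V(i)-V(0)$ for $1\le i\le n$. Then

$$\bar P-P_*=\iota P\Delta,\qquad P_*\iota=0,\qquad\Delta\iota=I.$$

For $|w|<1$, define $M(w)=\gamma\Delta\Phi_{P_*}(w/\rho)\iota$. Then $M(0)=0$ and $M(\rho)=\gamma I$. By Sylvester's determinant identity and (4),

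$$\det(I-PM(w))=\det\big(I-\gamma\Phi_{P_*}(w/\rho)(\bar P-P_*)\big)\ne0.$$

So $M(w)$ is safe. The logarithm $\ell_{M(w)}(P)$ is jointly continuous in $(w,P)$, is holomorphic in $w$, and vanishes at $w=0$. Also, $\ell(M(\rho))=-n\log H$.

Suppose that $P$ and $P'$ differ in one row, and let $f(w)=\ell_{M(w)}(P)-\ell_{M(w)}(P')$. By (3), the functions $e^{\pm f/2}$ have positive real part, and they equal $1$ at the origin. Schwarz's lemma gives $|\operatorname{Re}f(w)|\le2\log\frac{1+|w|}{1-|w|}$. Therefore $M(w)$ is $\Lambda$-safe for $|w|<w_0$, where

$$w_0=1-\frac1{nh},\qquad\Lambda=2\log(2nh).$$

**Applying the phase bound.** Let $a=n+C\log^4n$ and $b=C\log^4n+C\Lambda\log n$ be as in Theorem 4, and put $\kappa=b/a$. Every $z\in\mathcal D$ satisfies $\operatorname{Re}e^{-z}\ge1/2$. Hence

$$F(w)=2\exp\Big(\frac{b-\ell(M(w))}a\Big)-1$$

has nonnegative real part on $|w|<w_0$. Moreover, $F(0)=2e^\kappa-1\le e^{2\kappa}$.

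Put $h'=w_0/(w_0-\rho)\le hn/(n-1)$. Harnack's inequality gives

$$2e^\kappa H^{n/a}-1=F(\rho)\le F(0)\,\frac{w_0+\rho}{w_0-\rho}\le e^{2\kappa}(2h'-1)\le2e^{2\kappa}h'-1.$$

Thus $H^{n/a}\le e^\kappa h'$. Since $\Lambda\le2\log(2nH)$, we obtain

$$\log\frac Hh\le\Big(1-\frac na\Big)\log H+\kappa+\frac2n\le\frac{C\log^4n}n\log(eH).$$

Letting $\rho\downarrow\rho(K)$ completes the proof. ∎

## B Proof of Theorem 4

In this appendix, "large $n$" means that $n$ exceeds an absolute constant. A *direction* is a complex number of modulus one.

### B.1 Basic Tools

**The sets $\mathcal D(a,b)$.** The set $\mathcal D$ is convex, contains $i[-1,1]$, and is closed under negative real shifts. Hence $\mathcal D(a,b)$ increases with $a$ and $b$, and

$$\mathcal D(a,b)+\mathcal D(a',b')=\mathcal D(a+a',b+b').$$

Also, $z\in\mathcal D(a,b)$ whenever $|\operatorname{Im}z|\le a$ and $\operatorname{Re}z\le b$. In particular, if $M$ is $\Lambda$-safe, changing one row of $P$ changes $\ell_M(P)$ by an element of $\mathcal D(\pi,\Lambda)$.

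**The convex hull test.** Suppose that $x\ne0$ and every $x_i$ lies in the convex hull of the numbers $(Mx)_j$. Then $x=PMx$ for a stochastic $P$, so $M$ is not safe. The hull condition is equivalent to

$$\max_j\operatorname{Re}\big(\bar u(Mx)_j\big)\ge\max_j\operatorname{Re}(\bar ux_j)\quad\text{for every direction }u.\tag{5}$$

**Elimination.** Let $M$ be safe. Split the indices into $T$ and $S$, and fix a substochastic matrix $P_0$ on $T$. For each $x_S$, the equation $x_T=P_0(Mx)_T$ has a unique solution $x_T$. Define $M'$ by $M'x_S=(Mx)_S$, that is,

$$M'=M_{SS}+M_{ST}(I-P_0M_{TT})^{-1}P_0M_{TS}.$$

The Schur complement formula gives

$$\det(I-(P_0\oplus P')M)=\det(I-P_0M_{TT})\det(I-P'M').$$

Therefore $M'$ is safe and, by continuity in $P'$,

$$\ell_M(P_0\oplus P')=\ell_M(P_0\oplus0)+\ell_{M'}(P').\tag{6}$$

If $M$ is $\Lambda$-safe, so is $M'$. The choice $P_0=0$ gives the principal submatrix $M_{SS}$. With $P_0=I$, the matrix $I-M'$ is a Schur complement of $I-M$, and $\ell(M)=\ell(M_{TT})+\ell(M')$.

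**Lemma 5 (Sampling).** *Let $w_{jl}\ge0$, for distinct $j,l\in\{1,\dots,n\}$, have sum at most $\omega n$. Let $J_1,J_2,\dots$ be disjoint index sets, each of size at least $pn$. Let $m$ be a positive integer with $2m\le pn$ and $m\le p^2\tau n/(4\omega)$. Then there is a set $S$, consisting of $m$ elements from each $J_a$, such that $\sum_{l\in S\setminus\{j\}}w_{jl}\le\tau$ for all $j\in S$.*

*Proof.* Choose $2m$ elements uniformly from each $J_a$, independently across the sets. The expected total weight within the sample is at most $(2m/(pn))^2\omega n\le m\tau$. For some sample, therefore, at most $m$ indices have row sum above $\tau$. Delete them and trim each class to size $m$. ∎

### B.2 Constructing a Polygon

The next lemma produces a vector whose convex hull is nearly a disc. A given off-diagonal interaction pushes none of its vertices appreciably outward.

**Lemma 6.** *There is an absolute constant $C_0$ such that the following holds for large $n$, with $\varphi=C_0\log^3n/n$. Let $E\in\mathbb C^{n\times n}$ have zero diagonal and $\|E\|\le1$. Let $W\subseteq\mathbb C^n$ be a subspace of codimension at most $2$, and let $\zeta_1,\dots,\zeta_n$ be directions. Then there are $x\in W$ and an index set $S$ such that:*

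*(i) $|x_j|=1$ for $j\in S$, and $|x_j|\le1/2$ otherwise;*

*(ii) every direction is within angle $\varphi$ of $\zeta_jx_j$ for some $j\in S$;*

*(iii) if $j\in S$ and the direction $u$ is within angle $\varphi$ of $\zeta_jx_j$, then $\operatorname{Re}(\bar u(Ex)_j)\le\varphi$.*

*Proof.* By a standard complex Gaussian we mean one with independent $N(0,1)$ real and imaginary parts. For $a=0,1,2,3$, let $\psi_a(z)=\max(0,1-|z+4i^a|)$. These four functions have the same mean under the standard complex Gaussian law. Denote it by $2p$, and put $\delta=p^2/16$.

**Step 1: remove strong correlations between rows.** For a subspace $U\subseteq W$ with orthogonal projector $\Pi$, let $R=E\Pi$. Denote its rows by $R_j$, and put $\nu_j^2=\|R_j\|^2+n^{-2}\in[n^{-2},2]$. Choose $U$ to minimize

$$\frac1n\sum_j\log\nu_j^2+\delta\operatorname{codim}U.$$

Comparison with $U=W$ gives

$$\operatorname{codim}U\le q:=2+\delta^{-1}\log(2n^2)=O(\log n).$$

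For a unit vector $v\in U$, replacing $U$ by $U\cap v^\perp$ reduces $\nu_j^2$ by $|R_jv|^2$. Minimality and the inequality $t\le-\log(1-t)$ give $\sum_j|R_jv|^2/\nu_j^2\le\delta n$. Hence

$$\|\operatorname{diag}(\nu)^{-1}R\|^2\le\delta n.\tag{7}$$

**Step 2: create an inward push on every side.** Let $g$ and $g'$ be independent standard complex Gaussian vectors, and set

$$f_j=(R_jg+g_j'/n)/\nu_j.$$

Each $f_j$ is a standard complex Gaussian. By (7), the function $\frac1n\sum_j\psi_a(f_j)$ of $(g,g')$ has squared Lipschitz constant at most $\delta+1/n\le2\delta$. The Gaussian Poincaré inequality bounds its variance by the same number. By Chebyshev's inequality, it is below $p$ with probability at most $1/8$.

With probability at least $1-2/n$, all coordinates of $\Pi g$ and $g'$ have modulus at most $2\sqrt{\log n}$. We can therefore fix an outcome with this property for which each of the four disjoint sets

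$$J_a=\{j:|f_j+4i^a|<1\}$$

has at least $pn$ elements.

Put $\sigma=1/(16\sqrt{\log n})$ and $x^0=\sigma\Pi g$. Then $x^0\in U$ and $\|x^0\|_\infty\le1/8$. If $j\in J_a$ and $u$ is within angle $\pi/3$ of $i^a$, then $\operatorname{Re}(\bar uf_j)\le-1$. Consequently,

$$\operatorname{Re}(\bar uR_jx^0)\le-\sigma\nu_j+1/n.\tag{8}$$

**Step 3: select candidate vertices.** Let $\Pi^\perp=I-\Pi$. We have $\sum_j\Pi^\perp_{jj}\le q$. Since $R_{jj}=-(E\Pi^\perp)_{jj}$, the trace norm bound gives $\sum_j|R_{jj}|\le q$. After discarding at most $pn/2$ indices, we may assume that on every $J_a$,

$$\Pi^\perp_{jj}+|R_{jj}|\le\frac{4q}{pn}.\tag{9}$$

Let $\tau=c_0/\log^2n$, where the absolute constant $c_0$ is small enough that

$$128\,\tau\max(q,2\log n)\le\sigma^2.\tag{10}$$

Apply Lemma 5 with weights $|R_{jl}|^2/\nu_j^2$, with $\omega=1$, density $p/2$, and $m=\lfloor p^2\tau n/16\rfloor$. Together with (9), it gives a set $S_0$ of $m$ indices from each $J_a$ such that

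$$\sum_{l\in S_0\setminus\{j\}}|R_{jl}|^2\le\tau\nu_j^2\quad(j\in S_0),\qquad\sum_{j\in S_0}\Pi^\perp_{jj}\le\tau q.\tag{11}$$

Assign the vertices $u_j$ of a regular $4m$-gon on the unit circle to the indices $j\in S_0$. Do this so that $u_j$ is within angle $\pi/4$ of $i^a$ when $j\in J_a$.

**Step 4: round without bias.** Independently for $j\in S_0$, define $s_j$ by

$$x^0_j+s_j=\begin{cases}\bar\zeta_ju_j&\text{with probability }1/4,\\ (4x_j^0-\bar\zeta_ju_j)/3&\text{with probability }3/4.\end{cases}$$

Set $s_j=0$ elsewhere. Then $\mathbb Es_j=0$ and $|s_j|\le2$. Let $S$ be the set of indices that take the first value. The second value has modulus at most $1/2$. Consider three events.

- Among any $\lceil8\log n\rceil$ consecutive vertices, at least one has its index in $S$. This fails with probability at most $n(3/4)^{8\log n}=o(1)$.
- For every $j\in S_0$, we have $|\sum_{l\ne j}R_{jl}s_l|\le\sigma\nu_j/2$. Apply Hoeffding's inequality to the real and imaginary parts. By (10) and (11), this fails with probability at most $4n\exp(-\sigma^2/(128\tau))\le4/n$.
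- We have $\|\Pi^\perp s\|\le\sigma/4$. Since $\mathbb E\|\Pi^\perp s\|^2\le4\tau q\le\sigma^2/32$, this fails with probability at most $1/2$.

Fix an outcome for which all three hold.

**Step 5: return to the subspace.** Let $Z$ be the coordinate projector onto $S_0$. By (11), $\|\Pi^\perp Z\Pi^\perp\|\le\tau q\le1/2$. The map $\Pi^\perp(I-Z)$ therefore has a right inverse on $U^\perp$ of norm at most $\sqrt2$. Thus there is a vector $\xi$, vanishing on $S_0$, with $\Pi^\perp\xi=-\Pi^\perp s$ and $\|\xi\|\le\sigma/2$.

Set $x=x^0+s+\xi$. Then $x\in U\subseteq W$, and (i) holds. The first event gives (ii) for large $C_0$, because $m\ge cn/\log^2n$.

For (iii), take $n$ large enough that $\varphi\le\pi/12$, so that (8) applies. Since $Ex=Rx$,

$$\operatorname{Re}(\bar u(Ex)_j)\le\Big(-\sigma\nu_j+\frac1n\Big)+\frac{\sigma\nu_j}2+2|R_{jj}|+\nu_j\|\xi\|\le\frac1n+\frac{8q}{pn}\le\varphi.\qquad∎$$

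### B.3 Finding a Good Pivot

We call $A$ *admissible* if $\operatorname{rank}(A-(I-M))\le2$ for some safe $M$. Principal submatrices of admissible matrices are admissible.

Schur complements are admissible too. To see this, suppose that $A_{TT}$ is invertible, and extend each $x_S$ to the vector $x$ with $(Ax)_T=0$. On a subspace of vectors $x_S$ of codimension at most $2$, we have $Ax=(I-M)x$. On that subspace, the Schur complements of $A$ and $I-M$ agree.

**Lemma 7.** *Let $n$ be large. Suppose that the $n\times n$ matrix $A=D(I+E)$ is admissible, where $D=\operatorname{diag}(D_j)$ is invertible, $E$ has zero diagonal, and $\|E\|\le1$. Then some $j$ satisfies*

$$\operatorname{Re}D_j>-\frac{|D_j|}4,\qquad\operatorname{Log}D_j\in\mathcal D\Big(1+\frac{C\log^3n}n,\ \frac{C\log^3n}n\Big).$$

*Proof.* Let $\varphi$ be the parameter of Lemma 6 in dimension $\lceil n/2\rceil$. We first show that

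$$|1-D_j|<1+3\varphi|D_j|\quad\text{for some }j.\tag{12}$$

Suppose not. Pass to a principal submatrix of size $\lceil n/2\rceil$ on which either all $|D_j|\le\varphi$ or all $|D_j|\ge\varphi$. Let $M$ be a safe matrix witnessing its admissibility, and put $W=\ker(A-(I-M))$. Let $\Theta=\operatorname{diag}(\Theta_j)$, where $\Theta_j=D_j/|D_j|$. For $x\in W$,

$$(Mx)_j=(1-D_j)x_j-|D_j|(\Theta Ex)_j.$$

In each case, we apply Lemma 6 to $\Theta E$ and $W$, and verify (5).

*Case $|D_j|\le\varphi$.* Squaring $|1-D_j|\ge1+3\varphi|D_j|$ gives $\operatorname{Re}\Theta_j\le|D_j|/2-3\varphi\le-2\varphi$. Take $\zeta_j=1$. For a direction $u$, the maximum of $\operatorname{Re}(\bar ux_j)$ is attained at some $j\in S$ with $x_j$ within angle $\varphi$ of $u$. For that index,

$$\operatorname{Re}\big(\bar u(Mx-x)_j\big)\ge-|D_j|(\operatorname{Re}\Theta_j+\varphi+\varphi)\ge0.$$

*Case $|D_j|\ge\varphi$.* Take $\zeta_j=(1-D_j)/|1-D_j|$. For a direction $u$, choose $j$ by (ii). Then

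$$\operatorname{Re}\big(\bar u(Mx)_j\big)\ge(1+3\varphi|D_j|)(1-\varphi^2/2)-\varphi|D_j|\ge1=\|x\|_\infty.$$

Both cases contradict safety, which proves (12).

Take $j$ satisfying (12). Write $D_j=|D_j|e^{i\theta}$ with $|\theta|\le\pi$, and let $t=3\varphi\le1/4$. Squaring (12) gives

$$|D_j|(1-t^2)<2(\cos\theta+t).$$

In particular, $\cos\theta>-t\ge-1/4$. If $\cos\theta\ge1/2$, then $\log|D_j|\le\log(2\cos\theta)+3t$, so $\operatorname{Log}D_j\in\mathcal D(1,3t)$.

Otherwise, choose $\theta'\in(-\pi/2,\pi/2)$ with the sign of $\theta$ and with $\cos\theta'=\cos\theta+t$. The function $\arccos$ is $2$-Lipschitz on $[-1/4,3/4]$, so $|\theta-\theta'|\le2t$. Also, $\log|D_j|+i\theta'\in\mathcal D(1,t)$. Hence $\operatorname{Log}D_j\in\mathcal D(1+2t,t)$. ∎

### B.4 Finding a Nearly Diagonal Block

Lemma 7 requires a bound on the off-diagonal entries. We now derive one from safety.

**Lemma 8.** *Let $M$ be $\Lambda$-safe of large size $n$. There is a $\Lambda$-safe matrix $M'$ of size at most $n$ with $\ell(M)-\ell(M')\in\mathcal D(6\pi,6\Lambda)$, and an index set $J$ with $|J|\ge cn$, such that*

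$$I-M'_{JJ}=D(I+E+L).$$

*Here $D$ is diagonal and invertible, $E$ has zero diagonal, $\|E\|\le1/10$, $\operatorname{rank}L\le2$, and $\|L\|\le64n$.*

*Proof.* Let $G=I-M$, with rows $G_j$.

**Step 1: find dominant combinations of rows.** Fix a triple $Y$ of indices. Consider the vectors $x$ that take the three cube roots of unity on $Y$, in a fixed order, and have $|x_l|\le1/2$ elsewhere. All their coordinates lie in the triangle spanned by these roots. By the convex hull test, none satisfies $(Gx)_Y=0$.

These vectors form a compact convex set. By separation, some linear combination $R$ of the three rows satisfies $\operatorname{Re}(Rx)>0$ on the whole set. Hence $\sum_{l\in Y}|R_l|>\frac12\sum_{l\notin Y}|R_l|$, and so

$$\|R\|_1<9|R_j|\quad\text{for some }j\in Y.$$

Assign to $Y$ the pair $Y\setminus\{j\}$. Some pair $\{a,b\}$ is assigned at least $(n-2)/3$ times. For each corresponding $j$, we obtain a row vector $R^j\in\operatorname{span}(G_j,G_a,G_b)$ with $\|R^j\|_1<9|R^j_j|$.

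At most $18$ of these vectors lie in $\operatorname{span}(G_a,G_b)$. Indeed, on their indices the matrix $(R^j_l/R^j_j)$ has unit diagonal, rank at most $2$, and spectral radius at most $9$, so its trace is at most $18$. Discard those indices. Scale each remaining vector so that $R^j-G_j\in\operatorname{span}(G_a,G_b)$.

**Step 2: eliminate rows $a$ and $b$.** Let $v_k=(G_{ak},G_{bk})^\top$, and introduce a dummy index $\varnothing$ with $v_\varnothing=0$. Choose $l,l'\notin\{a,b\}$, distinct unless both are $\varnothing$, to maximize

$$\mu=|\det(v_a+v_l,\ v_b+v_{l'})|.$$

Safety gives $\mu\ge|\det(v_a,v_b)|>0$. By bilinearity, every minor $\det(v_k,v_{k'})$ is a signed sum of at most four determinants from this maximization. Its modulus is therefore at most $4\mu$.

Let $T=\{a,b,l,l'\}\setminus\{\varnothing\}$, with complement $S$. Eliminate $T$ using the deterministic transitions

$$P_0:\quad a\to a,\quad b\to b,\quad l\to a,\quad l'\to b,$$

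and call the result $M'$. The matrices $I$ and $P_0\oplus I$ differ in at most two rows, and $P_0\oplus0$ has at most four nonzero rows. So (6) gives the claimed bound on $\ell(M)-\ell(M')$.

The equation $x_T=P_0(Mx)_T$ says that $x_l=x_a$, $x_{l'}=x_b$, and $G_ax=G_bx=0$, with dummy indices omitted. Hence

$$(v_a+v_l)x_a+(v_b+v_{l'})x_b=-\sum_{k\in S}v_kx_k.$$

By Cramer's rule, $x_T=Bx_S$, where $B$ has rank at most $2$ and entries of modulus at most $8$.

Let $J_0$ be the set of indices retained in Step 1 that lie outside $T$. For large $n$, we have $|J_0|\ge n/4$. For $j\in J_0$,

$$((I-M')x_S)_j=G_jx=R^jx=R^j_Sx_S+R^j_TBx_S.$$

This gives the required form on $J_0$, with $D_j=R^j_j$. The absolute row sums of $E$ are at most $8$. The matrix $L$ has rank at most $2$ and entries of modulus at most $64$.

**Step 3: sample.** Apply Lemma 5 on $J_0$, with weights $|E_{jk}|+|E_{kj}|$ and with $p=1$, $\omega=16$, $\tau=1/10$. On the resulting set $J$, of size $\lfloor|J_0|/640\rfloor$, all absolute row and column sums of $E$ are at most $1/10$. Hence $\|E_{JJ}\|\le1/10$. ∎

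### B.5 Completing the Elimination

We show that every $\Lambda$-safe $M$ of large size $n$ yields a $\Lambda$-safe $M''$ of size at most $n-m$, where $m\ge cn$, such that

$$\ell(M)-\ell(M'')\in\mathcal D(m+C\log^3n,\ C\log^3n+6\Lambda).\tag{13}$$

We use the following fact twice. If $\|E\|\le t<1$, every Schur complement of $I+E$ is within $t+t^2/(1-t)=t/(1-t)$ of the identity in norm.

**Choosing the pivots.** Apply Lemma 8. The matrix $A=D(I+E)$ on $J$ is admissible. Only $O(1)$ indices can satisfy $\operatorname{Re}D_j<-|D_j|/2$, since otherwise their principal submatrix would contradict Lemma 7. Delete these indices from $J$.

Every Schur complement of $A$ has the form $D_{SS}(I+E')$ with $\|E'\|\le1/9$. After its diagonal is factored out, the off-diagonal part has norm at most $\frac98\cdot\frac29<1$. Lemma 7 therefore applies to it whenever its size is large.

Perform $m=\lfloor|J|/2\rfloor$ steps of Gaussian elimination on $A$, each time choosing a diagonal pivot given by Lemma 7. Each of these Schur complements has size between $cn$ and $n$. The pivots $\lambda_1,\dots,\lambda_m$ thus satisfy

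$$\sum_{k=1}^m\operatorname{Log}\lambda_k\in\mathcal D(m+C\log^3n,\ C\log^3n).\tag{14}$$

Let $Q$ be the set of pivot indices. From now on, restrict $D$, $E$ and $L$ to $Q$, listed in pivot order.

**Identifying the branch of the logarithm.** Let $\Theta=\operatorname{diag}(D_j/|D_j|)$. For $0\le s\le1$, define

$$P(s)=\operatorname{diag}\Big(\frac s{s+(1-s)|D_j|}\Big),\qquad A(s)=(1-s)I+s\Theta(I+E).$$

The path $P(s)$ runs from $0$ to $I$ through substochastic matrices.

The diagonal entries $b_j=1-s+s\Theta_j$ of $A(s)$ satisfy $|b_j|\ge1/2$ and $|\arg b_j|\le2\pi/3$. Thus $A(s)=\operatorname{diag}(b_j)(I+E_s)$ with $\|E_s\|\le1/5$. Each successive pivot of $A(s)$ is $b_j$ times a number within $1/4$ of $1$, so no pivot meets $(-\infty,0]$. Direct substitution gives

$$\det(I-P(s)M'_{QQ})=\Big(\prod_{j\in Q}\frac{|D_j|}{s+(1-s)|D_j|}\Big)\det A(s)\,\chi(s),$$

where $\chi(s)=\det(I+sA(s)^{-1}\Theta L)$. By safety, $\chi$ has no zero on $[0,1]$. Following the logarithm from $s=0$, we obtain

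$$\ell(M'_{QQ})=\sum_{k=1}^m\operatorname{Log}\lambda_k+\log\chi(1),\tag{15}$$

where $\log\chi$ is the continuous branch with $\log\chi(0)=0$.

**Bounding the rank-two term.** On $[0,1]$, the smallest singular value of $A(s)$ is at least $2/5$. Since $\|A'(s)\|\le2.1$, it exceeds $1/6$ on the complex $1/10$-neighbourhood $\mathcal N$ of $[0,1]$. As $L$ has rank at most $2$, the function $\chi$ is holomorphic on $\mathcal N$ and bounded there by $Cn^2$.

The same is true of $\frac12(\chi(s)+\overline{\chi(\bar s)})$. This function equals $\operatorname{Re}\chi$ on $[0,1]$ and equals $1$ at $0$. Map the fixed domain $\mathcal N$ conformally onto the unit disc, with $0\mapsto0$. Jensen's formula then shows that $\operatorname{Re}\chi$ has $O(\log n)$ zeros on $[0,1]$. On each interval cut out by these zeros, $\arg\chi$ changes by at most $\pi$. Therefore

$$\log\chi(1)\in\mathcal D(C\log n,\ C\log n).\tag{16}$$

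Eliminate $Q$ from $M'$ with $P_0=I$, and call the result $M''$. Then $\ell(M')=\ell(M'_{QQ})+\ell(M'')$. Combining this with Lemma 8 and (14)–(16) proves (13).

**Iteration.** Apply (13) repeatedly until the size falls below an absolute constant. There are $O(\log n)$ rounds, and the values of $m$ sum to at most $n$. The last matrix contributes an element of $\mathcal D(C,C\Lambda)$, because $I$ is reached from $0$ by boundedly many row changes. Adding the contributions proves Theorem 4. ∎

## C Proof of Proposition 3

We use two classical facts about an eigenvalue $\lambda$ of a $d\times d$ stochastic matrix. If $\lambda\ne1$, then $|\arg(1-\lambda)|\le\pi/2-\pi/d$ [Dmitriev and Dynkin, 1946]. If $|\lambda|=1$, then $\lambda$ is a root of unity of order at most $d$, by Perron–Frobenius theory.

**(a)** Let $\varepsilon=1-\gamma$ and

$$G(y)=\Big(\frac{1-\rho y}{1+\rho y}\Big)^{1+1/d},$$

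where $\rho\in(0,1)$ is chosen so that $G(1)=\varepsilon/(2d+\varepsilon)$. Define the controller by the Taylor series at $0$ of

$$K(y)=\frac{(1-y)(1-G(y))}{y\,(2d+\varepsilon)(G(y)-G(1))}\,I.$$

Substitution in (2) gives

$$N_P(y)^{-1}=\frac{(2d+\varepsilon)(G(y)-G(1))}{1-y}\Big(2d\,G(y)I+(1-G(y))\gamma(I-P)\Big)^{-1}.$$

The scalar factor is holomorphic on $|y|<1/\rho$. The matrix being inverted is singular only if $G(y)=-v/(2d-v)$, where $v=\gamma(1-\lambda)$ for an eigenvalue $\lambda$ of $P$.

Since $|v|\le2$, we have $|\arg(2d-v)|\le\arcsin(1/d)<\pi/(2d)$. Thus $-v/(2d-v)$ is zero or has an argument of modulus greater than $\pi/2+\pi/(2d)$. The function $G$ takes no such value on $|y|<1/\rho$. Hence $\rho(K)\le\rho$, and

$$H_K\le\frac{1+\rho}{1-\rho}=(2dH+1)^{d/(d+1)}\le3dH^{d/(d+1)}.$$

**(b)** For $0<b<\gamma$ and $t>0$, take $K_p=(1-t)I$, $K_I=tbI$, $K_d=0$, $\alpha=1$ and $\beta=\gamma-b^2$. By (2), the rate is at most the largest modulus of a root $\mu$ of

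$$(\mu-\gamma\lambda)(\mu-\beta)=t(1-\gamma\lambda)(\mu-\beta-b\mu),$$

as $\lambda$ ranges over the compact set of eigenvalues of $d\times d$ stochastic matrices.

At $t=0$, the roots are $\beta\in(0,\gamma)$ and $\mu_0=\gamma\lambda$. If $|\lambda|=1$, the latter root is simple and satisfies

$$\frac{d\log\mu}{dt}\Big|_{t=0}=(1-\mu_0)\Big(\frac1{\mu_0}-\frac b{\mu_0-\beta}\Big).$$

For $\lambda=1$, this equals $(1-\gamma)(1/\gamma-1/b)<0$. For each of the finitely many other unimodular eigenvalues, as $b\to0$ its real part tends to

$$\frac{\operatorname{Re}\lambda}\gamma-1\le\frac{\cos(2\pi/d)}\gamma-1<0.$$

Fix $b$ small enough that all these real parts are negative.

By continuity, for $\lambda$ near a unimodular eigenvalue and $t$ small, the root near $\gamma\lambda$ strictly decreases in modulus with $t$. The other root stays near $\beta$. Outside these neighbourhoods, both roots at $t=0$ have modulus uniformly below $\gamma$. Hence, for small $t>0$, all roots have modulus below $\gamma$. Compactness gives $\rho(K)<\gamma$. ∎
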